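\documentclass[11pt]{article}

\title{Set--Valued Functions with Polyhedral Values\\ and Polyhedral Scalarizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\proof}{ {\sc Proof.\quad}}
\newcommand{\pend}{\hfill $\square$\par\medskip}
\newcommand{\of}[1]{\left( #1 \right)}
\newcommand{\cb}[1]{\left\{ #1 \right\}}
\newcommand{\st}{\,|\;}
\newcommand{\vp}{\varphi}
\newcommand{\PT}{\mathcal{P}^{\vartriangle}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
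\newcommand{\dom}{{\rm dom\,}}
\newcommand{\gr}{{\rm graph\,}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\co}{{\rm co\,}}
\newcommand{\Int}{{\rm int\,}}

\begin{document}
\maketitle

\begin{abstract}
A set--valued function with polyhedral graph has polyhedral values and polyhedral
scalarizations. We show that the converse fails whenever the dual of the ordering cone is not
contained in a line. It becomes true if either the number of vertices of the values or the
number of affine pieces of the scalarizations is bounded. If these numbers are at most $k$ and
$l$, then the number of critical regions of the scalarization is bounded in terms of $k$ and
$l$ alone, in every dimension. For fixed $k$, its maximum is $(l/k)^k+O(l^{k-1})$.

{\bf Classcode:} 54C60, 52B11, 90C31, 05D05
\end{abstract}

\section{Introduction}

In this paper, we ask whether polyhedrality of a set--valued function $g$ can be recognized
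from its values and its scalarizations
\[
\vp_{g,z^*}(x)=\inf\cb{-z^*(z)\st z\in g(x)},
\]
inspected one at a time. We will give a counterexample, a necessary and sufficient additional
condition and an asymptotically sharp quantitative version.

Schrage \cite{Schrage} derives a duality theory for set--valued functions from this family of
scalar functions. In \cite[Section 3]{Schrage} it is observed that, for functions with closed
convex values, convexity, positive homogeneity and subadditivity pass from $g$ to the
scalarizations and back, while closedness passes only from the scalarizations to $g$.
Continuity properties are compared in \cite{HeydeSchrage}, see also the survey \cite{Survey}.
Polyhedrality is missing from this list, although polyhedral functions are the objectives of
the linear part of set optimization, compare \cite{HeyLoehne, Loehne}.

The scalarizations alone cannot decide the matter, as they are constant when $g$ is constantly
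a disc. We therefore ask that the values be polyhedra, too, and call such functions separately
polyhedral. The saddle function $(x,z^*)\mapsto\vp_{g,z^*}(x)$ is then piecewise affine in each
variable when the other one is fixed.

Klee \cite{Klee} proved that a convex body of dimension at least three is a polytope if all its
planar projections are polygons, and also if all its planar sections through an interior point
are polygons. Criteria for functions in terms of their restrictions to lines can be found in
\cite{KedlayaTynan}. Our assumption involves both sections and projections, but few of either
kind. For a body in $\R^3$, only the horizontal sections and the projections onto vertical
planes are tested. To our knowledge, this mixed problem has not been considered before.

It turns out that a separately polyhedral function need not be polyhedral, even if it maps the
real line to the subsets of the plane. However, a bound $k$ on the number of vertices of the
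values is enough to make it polyhedral, and so is a bound $l$ on the number of pieces of the
scalarizations. In the polyhedral case, $\vp_{g,z^*}(x)$ is the optimal value of a linear
program with parameters in the right hand side and in the cost. We prove that the largest
possible number $N(k,l)$ of its critical regions, taken over all dimensions, satisfies
\[
\lceil l/k\rceil^k\leq N(k,l)\leq (l/k)^k+(k+1)!\,l^{k-1}.
\]

The proofs rest on one observation. Before anything is known about finiteness, convexity forces
the saddle function to be bi--affine on countably many product sets which fill its domain up to
a null set. The product sets met by a generic $x$ and those met by a generic $z^*$ have exactly
one member in common, and this makes the problem accessible to extremal set theory.

Section \ref{sec:Prelim} contains the notation and the combinatorial tools. The product sets
are constructed in Section \ref{sec:Cells}. The polyhedrality theorem and the counterexample
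are the subject of Section \ref{sec:Poly}, while Section \ref{sec:Complexity} provides the
quantitative results and an extension to locally convex spaces.

\section{Preliminaries; Polyhedra and Exact Pairs}\label{sec:Prelim}

\subsection{Separately polyhedral functions}

Except in Corollary \ref{cor:lcs}, $X$ and $Z$ are real vector spaces of finite dimension. We
fix a convex cone $C\subseteq Z$ with $0\in C$, allowing $C=\cb{0}$, and use the notation of
\cite{Schrage},
\[
C^-=\cb{z^*\in Z^*\st \forall c\in C:\ z^*(c)\leq 0},\qquad
\PT=\cb{A\subseteq Z\st A=A+C}.
\]
A function $g:X\to\PT$ has the graph $\cb{(x,z)\st z\in g(x)}$ and the domain
$\cb{x\st g(x)\neq\emptyset}$. If its values are closed and convex, separation in $Z$ gives
\begin{align}\label{eq:Descal}
\gr g=\bigcap_{z^*\in C^-}\cb{(x,z)\st \vp_{g,z^*}(x)\leq -z^*(z)}.
\end{align}
A polyhedron is an intersection of finitely many closed half--spaces, the empty set and the
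whole space included. We call $g$ polyhedral if its graph is a polyhedron, and an extended
real--valued function polyhedral if its epigraph is a polyhedron.

\begin{definition}
A function $g:X\to\PT$ with nonempty domain is called separately polyhedral if $g(x)$ is a
polyhedron for all $x\in X$ and $\vp_{g,z^*}$ is polyhedral for all $z^*\in C^-$.
\end{definition}

Sections and linear images of polyhedra are polyhedra, so a polyhedral function with nonempty
domain is separately polyhedral.

Let $g$ be separately polyhedral. Its graph is closed and convex by \eqref{eq:Descal}, and
$P=\dom g$ is a polyhedron, since $\vp_{g,0}$ is its indicator function. By
\cite[Theorem 8.3]{Rockafellar}, all nonempty values have the same recession cone
$R\supseteq C$, which is polyhedral. We set $Q=R^-\subseteq C^-$. For $x\in P$, the infimum
defining $\vp_{g,z^*}(x)$ is finite and attained if $z^*\in Q$, and equals $-\infty$ otherwise.

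Replacing $X$ by the affine hull of $P$ and $Z$ by $Z/(R\cap -R)$ affects neither polyhedrality
nor separate polyhedrality. Whenever we speak of interiors, vertices or faces, this reduction
is understood to have been made. Thus $P$ and $Q$ have interior points, and $g(x)$ is the sum
of $R$ and the convex hull of its vertices. A functional $z^*$ has the vertex $z$ as its only
maximizer on $g(x)$ if and only if $z^*$ is interior to the normal cone of $g(x)$ at $z$.

For $z^*\in Q$, a \emph{piece} of $\vp_{g,z^*}$ is a maximal convex subset of $P$ with nonempty
interior on which $\vp_{g,z^*}$ is affine. The pieces are finitely many polyhedra with disjoint
interiors, and they cover $P$. We define
\begin{align*}
k(g)&=\sup_{x\in P}\,\of{\text{number of vertices of } g(x)},\\
l(g)&=\sup_{z^*\in Q}\,\of{\text{number of pieces of } \vp_{g,z^*}}.
\end{align*}
Our examples will be specified through their scalarizations.

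\begin{lemma}\label{lem:Construct}
Let $P\subseteq X$ be a nonempty polyhedron, $Q\subseteq C^-$ a polyhedral cone and
$K:P\times Q\to\R$. Assume that each $K(\cdot,z^*)$ is a maximum of finitely many affine
functions and that each $K(x,\cdot)$ is a minimum of $k_x<\infty$ linear functions. Then there
is a separately polyhedral $g:X\to\PT$ with $\dom g=P$, $R^-=Q$ and $\vp_{g,z^*}(x)=K(x,z^*)$
on $P\times Q$, such that $g(x)$ has at most $k_x$ vertices.
\end{lemma}
\proof
Let $R=Q^-\supseteq C$. For $x\in P$, write $K(x,z^*)=\min_{i\leq k_x}-z^*(z_i)$ and set
$g(x)=\co\cb{z_1,\dots,z_{k_x}}+R$. Set $g(x)=\emptyset$ for $x\notin P$. On $P$, the
scalarizations equal $K(\cdot,z^*)$ for $z^*\in Q$ and $-\infty$ for $z^*\notin Q$. All of them
are polyhedral.
\pend

\subsection{Exact pairs}

A pair $(\A,\B)$ of possibly infinite families of finite sets is called \emph{exact} if
$|A\cap B|=1$ for all $A\in\A$ and $B\in\B$. It is of type $(k,l)$ if in addition
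$|A|\leq k$ and $|B|\leq l$ throughout. We are interested in the size of
\[
V=V(\A,\B)=\bigcup\cb{A\cap B\st A\in\A,\ B\in\B}.
\]
For a point $u$, the families
\[
\A_u=\cb{A\setminus\cb{u}\st u\in A\in\A},\qquad \B_u=\cb{B\in\B\st u\notin B}
\]
again form an exact pair. No $B\in\B$ contains two points of the same $A\in\A$, hence
\begin{align}\label{eq:Link}
u\in A\in\A\quad\Rightarrow\quad A\cap V\subseteq\cb{u}\cup V(\A_u,\B_u).
\end{align}

The next lemma uses two standard devices, branching on a transversal and Katona's permutation
proof \cite{Katona} of the set pair inequality of Bollob\'as \cite{Bollobas}. Bounds of this
kind go back to Tuza \cite{Tuza}.

\begin{lemma}\label{lem:Finite}
Let $(\A,\B)$ be an exact pair.
\begin{enumerate}[(a)]
\item If the sizes of the sets in one of the two families are bounded, then $V$ is finite.
\item If the pair is of type $(k,l)$ with $k,l\geq 1$, then
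$|V|\leq\frac{(k+l-1)!}{(k-1)!\,(l-1)!}$.
\end{enumerate}
\end{lemma}
\proof
(a) By symmetry, let $|A|\leq k$ for all $A\in\A$. If $k=0$ or $\B=\emptyset$, then $V$ is
empty. Otherwise fix $B_0\in\B$. Every $A\in\A$ meets $B_0$, so \eqref{eq:Link} yields
$V\subseteq B_0\cup\bigcup_{u\in B_0}V(\A_u,\B_u)$. This set is finite by induction on $k$.

(b) For $v\in V$, choose $A^v\in\A$ and $B^v\in\B$ containing $v$. Order the union of all
chosen sets uniformly at random, and let $E_v$ be the event that $v$ is the last point of $A^v$
and the first point of $B^v$. With $a=|A^v|$ and $b=|B^v|$, its probability is
$(a-1)!\,(b-1)!/(a+b-1)!$, which decreases in $a$ and in $b$. If $E_v$ and $E_{v'}$ both
occurred with $v$ preceding $v'$, then $A^v$ and $B^{v'}$ would be disjoint. So the events
exclude each other and their probabilities sum to at most $1$.
\pend

For fixed $k$, the bound in (b) grows like $l^k/(k-1)!$. The correct leading coefficient
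requires a closer use of exactness.

\begin{proposition}\label{prop:Sharp}
For an exact pair of type $(k,l)$ with $k,l\geq 1$,
\[
|V|\leq (l/k)^k+(k+1)!\,l^{k-1}.
\]
\end{proposition}
\proof
The case $k=1$ is covered by Lemma \ref{lem:Finite}(b). Let $k\geq 2$ and assume the statement
for $k-1$.

\emph{Step 1.} For $j\geq 2$, let $h_j$ be the largest value of $|V|$ among the exact pairs of
type $(k,l)$ for which there are $B_1,\dots,B_j\in\B$ meeting each $A\in\A$ in $j$ different
points. Clearly $h_{k+1}=0$. We claim that
\begin{align}\label{eq:hj}
h_j\leq jl\,(1+h_{j+1}).
\end{align}
Given such a pair, let $U=B_1\cup\dots\cup B_j$, and for $B\in\B$ let
$\A[B]=\cb{A\in\A\st A\cap B\cap U=\emptyset}$. For $u\in U$, define $\chi_u:\A\to\R$ by
$\chi_u(A)=|A\cap\cb{u}|$. By exactness, the function
\[
\sum_{u\in B_1}\chi_u-\sum_{u\in B\cap U}\chi_u
\]
equals $1$ on $\A[B]$ and $0$ elsewhere. All these functions lie in a space of dimension at
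most $|U|\leq jl$. Hence they are spanned by those belonging to a subfamily $\B'\subseteq\B$
with $|\B'|\leq jl$, and every $\A[B]$ is contained in $\bigcup_{B'\in\B'}\A[B']$. If
$A\cap B=\cb{v}$ with $v\notin U$, then $A\in\A[B]$, and therefore $v\in V(\A[B'],\B)$ for some
$B'\in\B'$. The sets $B_1,\dots,B_j,B'$ meet each member of $\A[B']$ in $j+1$ different points,
so $|V(\A[B'],\B)|\leq h_{j+1}$. This proves \eqref{eq:hj}. It follows that
$1+h_j\leq (j+1)\,l\,(1+h_{j+1})$, and thus
\[
h_2\leq \tfrac12(k+1)!\,l^{k-1}.
\]

\emph{Step 2.} Let $(\A,\B)$ be any exact pair of type $(k,l)$ with $\B\neq\emptyset$. Fix
$B_0\in\B$ and choose $B_1\in\B$ such that $t=|B_0\cap B_1|$ is minimal. The sets $A\in\A$ with
$A\cap B_0\neq A\cap B_1$ together contain at most $h_2$ points of $V$. Every other $A\in\A$
contains some $u\in B_0\cap B_1$, so by \eqref{eq:Link}
\[
|V|\leq h_2+\sum_{u\in B_0\cap B_1}\of{1+|V(\A_u,\B_u)|}.
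\]
For $u\in B_0$, the members of $\A_u$ are disjoint from $B_0$. We may therefore replace each
$B\in\B_u$ by $B\setminus B_0$ without changing $V(\A_u,\B_u)$. By the choice of $t$, this
gives an exact pair of type $(k-1,l-t)$. If $t=l$, then $V(\A_u,\B_u)$ is empty, and otherwise
the induction hypothesis applies. In both cases,
\[
|V|\leq h_2+l+t\of{\frac{l-t}{k-1}}^{k-1}+k!\,l^{k-1}.
\]
The third term is at most $(l/k)^k$ by the inequality of the arithmetic and geometric means.
As $\frac12(k+1)!+1+k!\leq (k+1)!$ for $k\geq 2$, the statement follows.
\pend

Exact pairs are close relatives of the $1$--cross intersecting set pair systems of F\"uredi,
Gy\'arf\'as and Kir\'aly \cite{FGK}. There, $A_i\cap B_i=\emptyset$ and $|A_i\cap B_j|=1$ for
$i\neq j$, and one counts the pairs $(A_i,B_i)$. The case $|A_i|\leq 2$ is solved in
\cite{FGK}, and the size of the ground set in this case is studied in \cite{Cambie}. Further
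upper bounds can be found in \cite{Holzman, KMP, KMN}.

\section{Cells of Set--Valued Functions}\label{sec:Cells}

Throughout this section, $g:X\to\PT$ is separately polyhedral. Faces of convex sets are
understood as in \cite[Section 18]{Rockafellar}. In particular, two faces coincide if their
relative interiors meet, \cite[Corollary 18.1.2]{Rockafellar}.

\begin{definition}
A cell of $g$ is a face $F$ of $\gr g$ which is the graph of an affine map $T_F:P_F\to Z$,
where $P_F\subseteq X$ has nonempty interior. We set
\begin{align*}
Q_F&=\cb{z^*\in Q\st \forall x\in P_F:\ \vp_{g,z^*}(x)=-z^*(T_Fx)},\\
U_F&=\Int P_F\times\Int Q_F
\end{align*}
and call $P_F\times Q_F$ a critical region. The number of cells is denoted by $N(g)$.
\end{definition}

For polyhedral $g$, this is a geometric version of the critical regions of multiparametric
linear programming, compare \cite{GalNedoma}. If the graph is a polytope, the pieces of a
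scalarization form a coherent subdivision of $P$ in the sense of \cite{BilleraSturmfels}. In
our setting, it is not clear at the outset that any cell exists.

\begin{lemma}\label{lem:Product}
If $F$ is a cell and $x\in\Int P_F$, then $T_Fx$ is a vertex of $g(x)$ and $Q_F$ is the normal
cone of $g(x)$ at this vertex. The sets $U_F$ are nonempty and pairwise disjoint.
\end{lemma}
\proof
The face $F$ has only one point over $x$, so $T_Fx$ is an extreme point of $g(x)$. The normal
cone at this point contains $Q_F$. Conversely, if $z^*$ belongs to the normal cone, then
$z^*\in Q$, and the function
\[
x'\mapsto -z^*(T_Fx')-\vp_{g,z^*}(x')
\]
is concave and nonnegative on $P_F$ and vanishes at the interior point $x$. It therefore
vanishes on $P_F$, that is, $z^*\in Q_F$.

Normal cones at vertices have interior points, hence $U_F\neq\emptyset$. If
$(x,z^*)\in U_F\cap U_{F'}$, then $T_Fx=T_{F'}x$ is the only maximizer of $z^*$ on $g(x)$. The
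relative interiors of $F$ and $F'$ then meet, and $F=F'$.
\pend

\begin{lemma}\label{lem:Exist}
Let $z^*\in Q$, let $D$ be a piece of $\vp_{g,z^*}$ and $x\in\Int D$. Then $D$ is the
projection of a face $F$ of $\gr g$. If $z^*$ has only one maximizer on $g(x)$, then $F$ can be
taken to be a cell with $(x,z^*)\in U_F$.
\end{lemma}
\proof
Let $a$ be the affine function which agrees with $\vp_{g,z^*}$ on $D$. Then
$a\leq\vp_{g,z^*}$, with equality exactly on $D$. So the affine function
$(x',z')\mapsto -z^*(z')-a(x')$ is nonnegative on $\gr g$, and its zeros in $\gr g$ form a face
$F$. As the infima are attained, $F$ projects onto $D$.

Let $z$ be the only maximizer of $z^*$ on $g(x)$. Then $(x,z)$ is the only point of $F$ over
$x$. The relative interior of $F$ projects onto $\Int D$ by \cite[Theorem 6.6]{Rockafellar},
so it contains $(x,z)$. Consequently, the affine hull of $F$ contains no line parallel to
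$\cb{0}\times Z$, and $F$ is a cell. Lemma \ref{lem:Product} gives $z^*\in\Int Q_F$.
\pend

If $F$ is a cell and $z^*\in\Int Q_F$, then $P_F$ is a piece of $\vp_{g,z^*}$. To see this,
apply Lemma \ref{lem:Exist} at a point of $\Int P_F$ which is interior to some piece. The
resulting cell is $F$, by the disjointness in Lemma \ref{lem:Product}. In particular, cells are
polyhedra. We define
\[
A(x)=\cb{F\st x\in\Int P_F},\qquad B(z^*)=\cb{F\st z^*\in\Int Q_F}.
\]
Again by disjointness, different cells in $A(x)$ give different vertices of $g(x)$, and
different cells in $B(z^*)$ give different pieces of $\vp_{g,z^*}$. So both sets are finite,
and
\begin{align}\label{eq:Sizes}
|A(x)|\leq k(g),\qquad |B(z^*)|\leq l(g).
\end{align}

\begin{proposition}\label{prop:Exact}
There are at most countably many cells, and there are dense sets $P_0\subseteq P$ and
$Q_0\subseteq Q$ with the following properties.
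\begin{enumerate}[(a)]
\item The families $\A=\cb{A(x)\st x\in P_0}$ and $\B=\cb{B(z^*)\st z^*\in Q_0}$ form an exact
pair, and $V(\A,\B)$ is the set of all cells.
\item For $x\in P_0$, the cones $Q_F$ with $F\in A(x)$ are the normal cones at all the vertices
of $g(x)$. For $z^*\in Q_0$, the sets $P_F$ with $F\in B(z^*)$ are all the pieces of
$\vp_{g,z^*}$.
\end{enumerate}
\end{proposition}
\proof
The sets $U_F$ are open, nonempty and disjoint, so there are at most countably many.

The function $(x,z^*)\mapsto\vp_{g,z^*}(x)$ is finite and convex--concave on
$\Int P\times\Int Q$. Such a function is differentiable almost everywhere,
\cite[Theorem 35.9]{Rockafellar}. At a point of differentiability, $x$ is interior to a piece
of $\vp_{g,z^*}$, and $z^*$ has only one maximizer on $g(x)$. By Lemma \ref{lem:Exist}, the
open set $U=\bigcup_F U_F$ has full measure in $P\times Q$.

Let $P_0$ consist of those $x\in P$ which lie on the boundary of no $P_F$ and satisfy
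$(x,z^*)\in U$ for almost all $z^*\in Q$. Let $Q_0$ consist of those $z^*\in Q$ which lie on
the boundary of no $Q_F$. By countability and Fubini's theorem, both sets have full measure,
so they are dense.

For $x\in P_0$, the finitely many closed cones $Q_F$ with $F\in A(x)$ cover almost all of $Q$,
hence all of $Q$. Each $z^*\in Q_0$ is therefore interior to one of them, and to only one by
disjointness. Thus $|A(x)\cap B(z^*)|=1$. Every $U_F$ meets $P_0\times Q_0$, which proves (a).
For $z^*\in Q_0$, the finitely many polyhedra $P_F$ with $F\in B(z^*)$ cover $P_0$, hence $P$.
The two covering properties prove (b).
\pend

\begin{theorem}[Representation Theorem]\label{thm:Rep}
If $g$ is separately polyhedral, then
\[
\forall x\in P:\quad g(x)=\co\cb{T_Fx\st F \text{ is a cell},\ x\in P_F}+R.
\]
The graph of $g$ has at most countably many extreme points.
\end{theorem}
\proof
Let $z$ be a vertex of $g(x)$, and choose $z^*\in Q_0$ in the interior of its normal cone. By
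Proposition \ref{prop:Exact}(b), there is $F\in B(z^*)$ with $x\in P_F$. The point $T_Fx$
maximizes $z^*$ on $g(x)$, so it equals $z$. This proves the formula. It also shows that each
extreme point of $\gr g$ lies in a cell, and so is a vertex of one of countably many polyhedra.
\pend

\section{Polyhedrality of Set--Valued Functions}\label{sec:Poly}

\begin{theorem}[Polyhedrality Theorem]\label{thm:Poly}
For a separately polyhedral function $g:X\to\PT$, the following statements are equivalent.
\begin{enumerate}[(a)]
\item The function $g$ is polyhedral.
\item The number of vertices of the values is bounded, $k(g)<\infty$.
\item The number of pieces of the scalarizations is bounded, $l(g)<\infty$.
\item There are only finitely many cells.
\end{enumerate}
\end{theorem}
\proof
Assume (a). All values are described by a fixed number of linear inequalities, which gives (b).
The graph has finitely many faces and every piece is the projection of one of them, which gives
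(c).

Each of (b) and (c) implies (d), by Proposition \ref{prop:Exact}(a), \eqref{eq:Sizes} and Lemma
\ref{lem:Finite}(a).

Assume (d). The graph is closed, so by Theorem \ref{thm:Rep} it is the closed convex hull of
the finitely many polyhedra $F+(\cb{0}\times R)$. It is a polyhedron by
\cite[Theorem 19.6]{Rockafellar}.
\pend

The four conditions can fail. In the following series, each summand has kinks of the wrong
sign, and these are absorbed by the preceding summand.

\begin{example}\label{ex:Stair}\rm
Let $\mu(x)=\max\cb{0,1-|x-1|}$. Let $w:\R\to\R$ be continuous, zero outside $[0,4]$ and affine
on $[0,1]$, $[1,2]$ and $[2,4]$, with $w(1)=1$ and $w(2)=4$. The slope of $\mu$ jumps by
$1,-2,1$ at $0,1,2$, and that of $w$ jumps by $1,2,-5,2$ at $0,1,2,4$. Moreover,
\begin{align}\label{eq:Doubling}
\forall x,b\in\R:\quad \mu(2x)\leq 2\mu(x),\qquad w(2b)\leq 4w(b).
\end{align}
For $x\in[0,2]$ and $b\in\R$, set
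\[
M(x,b)=-3|b-2|-\sum_{j=0}^\infty 10^{-j}\mu(2^jx)\,w(2^jb).
\]
If either variable is fixed, all but finitely many summands vanish identically. So $M$ is
continuous and piecewise affine in each variable, with finitely many kinks.

The kinks of $M(\cdot,b)$ in $(0,2)$ lie among the points $2^{-j}$, $j\geq 0$. By
\eqref{eq:Doubling}, the jump of the slope at $2^{-j}$ is
\[
2^{j+1}10^{-j}\of{w(2^jb)-\tfrac{1}{10}w(2^{j+1}b)}\geq 5^{-j}w(2^jb)\geq 0.
\]
Hence $M(\cdot,b)$ is convex, and $M(\cdot,2^{-i})$ has more than $i$ pieces for each $i\geq 0$.

To the slope of $M(x,\cdot)$, summand $j$ contributes just one positive jump. It lies at
$b=2^{1-j}$ and has size $5^{1-j}\mu(2^jx)$. For $j=0$ it is outweighed by the jump $-6$ of the
first term. For $j\geq 1$, summand $j-1$ contributes $-2\cdot 5^{1-j}\mu(2^{j-1}x)$ at the same
point, and the sum of the two is nonpositive by \eqref{eq:Doubling}. Hence $M(x,\cdot)$ is
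concave.

Finally, define $K:[0,2]\times\R^2\to\R$ by
\[
K(x,y)=\begin{cases} y_2\,M(x,y_1/y_2), & \text{if } y_2>0,\\
-3|y_1-2y_2|, & \text{else.}\end{cases}
\]
The function $K(x,\cdot)$ is continuous, and linear on each of finitely many sectors. It is
concave on $\cb{y_2>0}$ and equals $-3|y_1-2y_2|$ outside the sector $\cb{0\leq y_1\leq 4y_2}$.
So it is locally concave on $\R^2\setminus\cb{0}$, hence concave on each line missing the
origin, and by continuity concave on $\R^2$. It is thus a minimum of finitely many linear
functions. Each $K(\cdot,y)$ is a maximum of finitely many affine functions, but their number
is unbounded as $y$ runs through $\R^2_+$.
\end{example}

\begin{theorem}\label{thm:Counter}
Let $X\neq\cb{0}$. All separately polyhedral functions $g:X\to\PT$ are polyhedral if and only
if $C^-$ is contained in a line.
\end{theorem}
\proof
If $C^-$ lies in a line, at most three functionals are needed in \eqref{eq:Descal}, so the
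graph is a polyhedron. Otherwise, two linearly independent elements of $C^-$ generate a cone
$Q$, which we identify with $\R^2_+$. Identify a segment $P\subseteq X$ with $[0,2]$. Lemma
\ref{lem:Construct}, applied to Example \ref{ex:Stair}, gives a separately polyhedral function
with $l(g)=\infty$.
\pend

For comparison with \cite{Klee}, we state the three--dimensional case in geometric terms.
Segments, points and the empty set count as polygons.

\begin{corollary}\label{cor:Klee}
Let $G\subseteq\R^3$ be a nonempty compact convex set whose horizontal sections and whose
orthogonal projections onto vertical planes are polygons. If the number of vertices is bounded
for the sections or for the projections, then $G$ is a polytope. Without such a bound, $G$ need
not be a polytope.
\end{corollary}
\proof
Let $X=\R$ be the vertical axis, $Z=\R^2$, $C=\cb{0}$ and $G=\gr g$. The sections are the
values of $g$. Up to a choice of coordinates, the projections are the sets
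\[
\cb{(x,r)\st x\in P,\ \vp_{g,z^*}(x)\leq r\leq-\vp_{g,-z^*}(x)},\qquad z^*\neq 0.
\]
So the assumption says that $g$ is separately polyhedral, and Theorem \ref{thm:Poly} applies.
For the last statement, apply Lemma \ref{lem:Construct} to Example \ref{ex:Stair} with
$Q=\R^2$. The resulting graph is compact, as $|K(x,y)|\leq 3|y_1-2y_2|+5|y_2|$.
\pend

\begin{remark}\rm
Convexity is essential for the finiteness in Theorem \ref{thm:Poly}. The continuous function
$\sum_{j\geq 0}4^{-j}\mu(4^jx-1)\mu(4^jb-1)$ has at most three kinks on every line parallel to
an axis. Yet it consists of infinitely many separate bumps.
\end{remark}

\section{Complexity Results}\label{sec:Complexity}

For integers $k,l\geq 1$, let $N(k,l)$ be the supremum of $N(g)$ over all finite dimensional
spaces $X$ and $Z$, all cones $C$ and all separately polyhedral $g:X\to\PT$ with $k(g)\leq k$
and $l(g)\leq l$. The lower bound comes from a nested construction. Its incidence pattern is
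that of the product in \cite[Proposition 1.1]{FGK}, and the task is to realize this pattern by
a convex function.

\begin{proposition}\label{prop:Tree}
Let $d\geq 1$ and $t\geq 2$ be integers, $m=t^{d-1}$ and $p=1+d(t-1)$.
\begin{enumerate}[(a)]
\item For $X=\R$, $Z=\R^m$ and $C=\R^m_+$, there is a polyhedral $g$ with $k(g)\leq d$,
$l(g)\leq p$ and $N(g)\geq t^d$.
\item For $X=\R^m$, $Z=\R^2$ and $C=\R^2_+$, there is a polyhedral $g$ with $k(g)\leq p$,
$l(g)\leq d$ and $N(g)\geq t^d$.
\end{enumerate}
\end{proposition}
\proof
We consider words $s$ of length $|s|\leq d-1$ over $\cb{1,\dots,t}$. Let $I_\emptyset=[0,1]$,
and divide each $I_s$ into $t$ intervals $I_{s1},\dots,I_{st}$ of equal length. If
$I_s=[\alpha,\beta]$, let $\psi_s\leq 0$ be the piecewise affine interpolant of
$(x-\alpha)(x-\beta)$ at the $t+1$ division points of $I_s$, extended by zero outside $I_s$.

Index the coordinates of $y\in\R^m_+$ by the words of length $d-1$, and let $y(s)$ be the sum
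of the coordinates whose index begins with $s$. Set
\[
\lambda_s(y)=y(s)-\frac{|s|}{|s|+1}\,y(\emptyset),\qquad w_s=\max\cb{0,\lambda_s},\qquad
K(x,y)=\sum_s\psi_s(x)\,w_s(y).
\]
If $s'$ extends $s$, then $w_{s'}\leq w_s$. If $|s|\geq 1$ and $w_s(y)>0$, then
$y(s)>y(\emptyset)/2$, which is possible for at most one word of each length. So for $y\neq 0$,
the words with $w_s(y)>0$ are the initial segments $s_0=\emptyset,s_1,\dots,s_j$ of a single
word.

Fix such a $y$. The function $K(\cdot,y)$ is a combination of
$\Psi_i=\psi_{s_0}+\dots+\psi_{s_i}$, $0\leq i\leq j$, with nonnegative coefficients, the last
of which is positive. On any interval $[\alpha,\beta]$, the function $x^2-x$ differs from its
chord by $(x-\alpha)(x-\beta)$. By induction, $\Psi_i$ is therefore the interpolant of $x^2-x$
at the division points of $I_{s_0},\dots,I_{s_i}$. Hence $K(\cdot,y)$ is convex on $[0,1]$ and
has exactly $1+(j+1)(t-1)\leq p$ pieces. These include the $t$ subintervals of $I_{s_j}$.

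Now fix $x\in[0,1]$, and let $s_0,\dots,s_{d-1}$ be the initial segments of a word of length
$d-1$ whose interval contains $x$. For all other words, $\psi_s(x)=0$. Each of the $d$ linear
functions $\sum_{i\leq j}\psi_{s_i}(x)\lambda_{s_i}$, $0\leq j\leq d-1$, majorizes
$K(x,\cdot)$, because $\psi_s\leq 0$. At every $y\in\R^m_+$, one of them equals $K(x,y)$. So
$K(x,\cdot)$ is their minimum.

(a) Apply Lemma \ref{lem:Construct} with $z^*=-y$. We obtain $k(g)\leq d$ and $l(g)\leq p$, so
$g$ is polyhedral by Theorem \ref{thm:Poly}. For each word $s$ of length $d-1$, the condition
$w_s(y)>0$ defines a nonempty relatively open subset of $Q$, which meets $Q_0$. By Proposition
\ref{prop:Exact}(b), each of $I_{s1},\dots,I_{st}$ equals $P_F$ for some cell $F$. These are
$t^d$ different intervals in total.

(b) Apply Lemma \ref{lem:Construct} on $P=\R^m_+$, with $z^*=-b$ and $b\in\R^2_+$, to
\[
K'(y,b)=-(b_1+b_2)\,K\of{\frac{b_1}{b_1+b_2},y},\qquad K'(y,0)=0.
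\]
This is a maximum of $d$ linear functions of $y$ and a minimum of at most $p$ linear functions
of $b$. Arguing as in (a) with $P_0$ in place of $Q_0$, the cones over the same $t^d$ intervals
occur among the $Q_F$.
\pend

\begin{theorem}[Complexity Theorem]\label{thm:Count}
For all $k,l\geq 1$, it holds $N(k,l)\leq\frac{(k+l-1)!}{(k-1)!\,(l-1)!}$ and
\begin{align*}
\lceil l/k\rceil^k&\leq N(k,l)\leq (l/k)^k+(k+1)!\,l^{k-1},\\
\lceil k/l\rceil^l&\leq N(k,l)\leq (k/l)^l+(l+1)!\,k^{l-1}.
\end{align*}
In particular, $N(k,l)=(l/k)^k+O(l^{k-1})$ for fixed $k$, and $N(k,l)=(k/l)^l+O(k^{l-1})$ for
fixed $l$.
\end{theorem}
\proof
By Proposition \ref{prop:Exact}(a) and \eqref{eq:Sizes}, the cells of $g$ form the set $V$ of
an exact pair of type $(k,l)$. Lemma \ref{lem:Finite}(b) and Proposition \ref{prop:Sharp}, the
latter applied to $(\A,\B)$ and to $(\B,\A)$, give the upper bounds.

The number $t=\lceil l/k\rceil$ satisfies $1+k(t-1)\leq l$. The first lower bound is trivial
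for $t=1$, and otherwise follows from Proposition \ref{prop:Tree}(a) with $d=k$. The second
follows likewise from part (b).
\pend

The theorem does not determine the exponential rate of $N(k,k)$, which it places between $2$
and $4$. The dimensions in Proposition \ref{prop:Tree} increase with $d$ and $t$, but
exponential growth occurs already for polytopes in $\R^3$.

\begin{example}\label{ex:Three}\rm
Let $t=2$ and let $\psi_s$ be as above. These are tent functions with
$|\psi_{si}|\leq\frac12|\psi_s|$. Let $\omega$ be continuous, even, zero outside $[-4,4]$ and
affine on $[0,2]$ and $[2,4]$, with $\omega(0)=4$ and $\omega(2)=1$. Its slope jumps by $-3$ at
$0$, by $1$ at $\pm2$ and by $\frac12$ at $\pm 4$. Set $c_\emptyset=0$,
$c_{si}=c_s+(-1)^i\,2\cdot 4^{-|s|}$ and
\[
\omega_s(b)=8^{-|s|}\omega\of{4^{|s|}(b-c_s)},\qquad
M(x,b)=-|b|+\sum_{|s|<d}\psi_s(x)\,\omega_s(b).
\]
The functions $\omega_{s1}$ and $\omega_{s2}$ have disjoint supports. They are majorized by
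$\omega_s$, since $\omega\geq\frac12$ on $[-3,3]$. As in Proposition \ref{prop:Tree},
$M(\cdot,b)$ is convex on $[0,1]$ with at most $d+1$ pieces.

To the slope of $M(x,\cdot)$, summand $s$ contributes one positive jump, of size
$3\cdot2^{-|s|}|\psi_s(x)|$ at $c_s$. For $s=\emptyset$ it is at most $\frac34$ and is absorbed
by $-|b|$. Otherwise, the summand of the word $s$ without its last letter contributes at most
$-4\cdot 2^{-|s|}|\psi_s(x)|$ at $c_s$. So $M(x,\cdot)$ is concave, and it has at most $4d+1$
kinks.

We homogenize as in Example \ref{ex:Stair}, using $-|y_1|$ for $y_2\leq 0$. With $C=\cb{0}$,
Lemma \ref{lem:Construct} and Theorem \ref{thm:Poly} give a polytope $\gr g\subseteq\R^3$ with
$k(g)\leq 4d+2$ and $l(g)\leq d+1$. The count in Proposition \ref{prop:Tree}(a) shows
$N(g)\geq 2^d$.
\end{example}

The cells of a three--dimensional polytope are its non--horizontal edges. If there are $N$ of
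them, Theorem \ref{thm:Count} provides a horizontal section or a projection onto a vertical
plane with at least $(\frac12-o(1))\log_2N$ vertices. By Example \ref{ex:Three}, the
logarithmic order cannot be improved. If all projections but no sections are admitted, the
order guaranteed for polytopes with $N$ vertices is only $\log N/\log\log N$, compare
\cite{CEG, LLP}. Logarithmic stabbing bounds for finite subdivisions into axis--parallel boxes
can be found in \cite{Toth}.

As Theorem \ref{thm:Count} does not depend on the dimension, it carries over to the spaces and
cones considered in \cite{Schrage}.

\begin{corollary}\label{cor:lcs}
Let $X$ and $Z$ be separated locally convex spaces, $C\subseteq Z$ a convex cone with $0\in C$
and $g:X\to\PT$ a function with nonempty convex graph. Assume that each nonempty value has the
form $\cl(\co\cb{z_1,\dots,z_k}+C)$ and that each $\vp_{g,z^*}$, $z^*\in C^-$, is on $\dom g$
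a maximum of $l$ affine functions. Then $\dom g\times C^-$ is a union of at most $N(k,l)$
products $P_i\times Q_i$ of convex sets, on each of which $\vp_{g,z^*}(x)$ is affine in $x$ and
affine in $z^*$.
\end{corollary}
\proof
Let $N=N(k,l)$. Consider the pairs $\gamma=(P^\gamma,Q^\gamma)$ of a nonempty polytope
$P^\gamma\subseteq\dom g$ and a finitely generated cone $Q^\gamma\subseteq C^-$, directed by
inclusion. Apply Lemma \ref{lem:Construct} in the finite dimensional spaces spanned by these
sets. It shows that the restriction of $\vp_{g,z^*}(x)$ to $P^\gamma\times Q^\gamma$ is the
scalarization of a separately polyhedral function with at most $N$ cells. The critical regions
of this function are closed and their union is dense, so they cover $P^\gamma\times Q^\gamma$.
List them as $P_i^\gamma\times Q_i^\gamma$, $i=1,\dots,N$, with repetitions if necessary.

Let $\mathcal U$ be an ultrafilter on the directed set which contains all its tails, and define
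\[
P_i=\cb{x\st \cb{\gamma\st x\in P_i^\gamma}\in\mathcal U},\qquad
Q_i=\cb{z^*\st \cb{\gamma\st z^*\in Q_i^\gamma}\in\mathcal U}.
\]
A given pair $(x,z^*)\in\dom g\times C^-$ lies in $\bigcup_iP_i^\gamma\times Q_i^\gamma$ for
all $\gamma$ in a tail. As $\mathcal U$ is an ultrafilter, it lies in some $P_i\times Q_i$. Any
finitely many points of $P_i$ and $Q_i$ lie in $P_i^\gamma$ and $Q_i^\gamma$ for all $\gamma$
in a member of $\mathcal U$. So convexity of these sets and affinity in each variable are
inherited from the critical regions.
\pend

\end{document}
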